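# Time Series Repairing with Accuracy Guarantees: Nearly Matching the Best ARX Repair from Few Random Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A dirty time series can be repaired by labeling the truth at a few points and propagating the observed errors with an autoregressive (ARX) model. The accuracy of such repairs has so far been judged by experiment. We give guarantees for an arbitrary sequence of $n$ errors bounded by $B$. We assume that each point is labeled independently with probability $\rho\le 1/2$, so that there are $m=\rho n$ labels on average. The results are: (1) an exact formula for the expected squared error of every unthresholded ARX repair; (2) an online polynomial-time algorithm whose RMS error exceeds that of the best such repair of order $p$ by $O(B\sqrt{p/m}\,\log^6 n)$, for all $p$ at once; and (3) a lower bound of $\Omega(B\sqrt{p/m})$ for every algorithm, when $p$ lies between a constant and a constant fraction of $m$. The competing ARX parameter may be tuned on the whole ground truth, though not on the label positions. Its size, stability and memory are unrestricted. The number of labels needed is therefore linear in the order and only polylogarithmic in the length of the series.

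## 1. Introduction

Sensor readings and GPS traces often contain long runs of wrong values. Zhang, Song, Wang and Yu [1] proposed to repair them with the help of a few labeled true values. The differences between labels and observations are modeled by an autoregression, which is then used to correct the unlabeled points. Their algorithm, iterative minimum repairing (IMR), alternates between fitting the model by least squares and changing one point.

### 1.1 Motivation on Accuracy Guarantees

Labels are expensive. A user needs to know how close the repair will be to the truth, and how many labels this takes. The analysis in [1] concerns convergence and running time. Its authors regard a guarantee on accuracy as unlikely, because nothing limits the errors.

Some errors indeed cannot be repaired. If they are independent random signs, a label says nothing about its neighbors. We therefore ask for a relative guarantee. Suppose that *some* ARX parameter would have repaired the given series well. Can an efficient algorithm do nearly as well from the same labels, with no model of how the errors arose?

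We show that it can, provided that the errors are bounded and the labels are placed at random.

### 1.2 Potential Methods for a Guarantee

One could fit the parameter by least squares, as IMR does. This needs pairs of nearby labels to get started. It also optimizes one-step prediction, whereas a repair feeds its own output back across each gap. Example 1 shows both problems.

One could minimize the repair error on the labels directly. This objective is not convex, and a grid search takes time exponential in the order.

One could instead learn a more general predictor over a window of recent points, as in online prediction with missing data [2]. The window needs length about $n/m$ just to contain a label. Bounds that require at least one label per lag therefore say nothing until $m$ is about $\sqrt n$.

### 1.3 Intuition of the Approach

Any online repair can turn its labels into a complete sequence of *pseudo-labels*, equal to the true errors plus uncorrelated noise. The variance of this noise is proportional to the repair's own squared error. An ARX repair is exactly a fixed linear filter applied to its pseudo-labels, so we learn the filter instead of the ARX parameter.

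Two difficulties remain. The filter may have $n$ coefficients. It may also be unstable, or so nearly unstable that a small learning error is amplified without bound. Our main step removes both difficulties. We replace any ARX filter of order $p$ by a filter of nearly the same accuracy that has a stability margin, and whose frequency response has total variation $O(p\log^3 n)$. Such a filter has small total weight in a multiscale Fourier basis, where multiplicative updates can compete with it.

**Example 1.** Suppose that all readings are off by the same shift 1. With probability at least $1-pm^2/n$, no two labels are within distance $p$. The first least squares estimate of IMR($p$) is then zero, and IMR stops without repairing anything. It thus needs on the order of $\sqrt{n/p}$ labels. Carrying the last labeled error forward, which is an ARX repair of order 1, has RMS error at most $1/\sqrt m$. Our algorithm therefore achieves $O(\log^6 n/\sqrt m)$.

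Now suppose that the error drifts linearly. It satisfies the recurrence with parameter $(2,-1)$ exactly. Yet at the labeling rate 0.2 used in [1], repairing with this parameter has exponentially growing expected error (Example 2).

**Contributions.** All results assume independent labels at rate $\rho\le1/2$. They refer to ARX repairs with threshold zero and a parameter that does not depend on the label positions.

(1) We compute the expected squared error of every ARX repair on every error sequence, in Section 2. For a stream that is eventually clean, the optimum over all orders is given by one scalar equation (Proposition 3).

(2) We present multiscale filter repairing (MFR), in Section 3. It needs $n$, $\rho$ and a bound $B$ on the errors, but no order or threshold. Its RMS error exceeds that of the best order-$p$ repair by $O(B\sqrt{p/m}\,\log^6n)$ (Theorem 4).

(3) We prove the underlying replacement result, in Section 4. It covers all parameters, including unstable ones, and charges ARX only for the $n$ given points (Proposition 7).

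(4) We show that the excess error is optimal up to the logarithmic factor when $257\le p\le cm$, for an absolute constant $c>0$, in Section 5. This holds even among offline algorithms with unlimited time (Theorem 11).

**Table 1: Notations**

| Symbol | Description |
|---|---|
| $z_t$ | truth minus observation at point $t$ |
| $b_t$ | 1 if point $t$ is labeled, 0 otherwise |
| $\rho,\ m$ | labeling rate and expected number of labels |
| $u_t,\ d_t$ | proposed correction and its error $z_t-u_t$ |
| $w_t$ | pseudo-label |
| $\phi,\ p$ | ARX parameter and its order |
| $\nu,\ \beta,\ L$ | $(1-\rho)/\rho$, $\ -\log(1-\rho)$, $\ \log n$ |

## 2. Preliminaries

This section states the problem and computes the error of ARX.

Logarithms are natural, and $n\ge8$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. We identify a sequence $(a_j)$ with the series $\sum_j a_j\zeta^j$, and with a function of $\omega$ through $\zeta=e^{\mathrm i\omega}$. Integrals without limits, and the norms $\|\cdot\|_r$, refer to $d\omega/2\pi$ on the circle. Thus $\|a\|_2^2=\sum_j|a_j|^2$. We will use
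$$\rho\le\beta\le2\rho,\qquad \nu\beta\ge\tfrac12,\qquad 1+\nu=\nu e^\beta .$$

### 2.1 Problem Statement

Let $x_1,\dots,x_n$ be the observations. The errors $z=x^{\rm truth}-x$ form an arbitrary fixed sequence in $[-B,B]^n$, extended by zero outside $1,\dots,n$. Their spectrum is $\mu(\omega)=|z(\omega)|^2$.

The indicators $b_t$ are independent, with $\Pr[b_t=1]=\rho\le1/2$. The value $z_t$ is revealed when $b_t=1$. Accuracy is measured by the RMS criterion of [1], with the mean also taken over the labels:
$$\mathrm{RMS}=\Big(\frac1n\,\mathbb E\sum_{t=1}^n(x^{\rm truth}_t-x^{\rm repair}_t)^2\Big)^{1/2}.$$

An *online* method computes a correction $u_t$ from the labels before $t$. It outputs the truth if $t$ is labeled, and $x_t+u_t$ otherwise. Since $d_t=z_t-u_t$ is independent of $b_t$,
$$n\cdot\mathrm{RMS}^2=(1-\rho)\sum_{t=1}^n\mathbb E\,d_t^2. \tag{1}$$

The *pseudo-labels* of the method are
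$$w_t=u_t+\frac{b_t}{\rho}d_t=z_t+\xi_t,\qquad \xi_t=\Big(\frac{b_t}\rho-1\Big)d_t. \tag{2}$$
The method can compute $w_t$ at every point. All these sequences are zero for $t\le0$.

A *filter* is a real sequence $g$ supported on $j\ge1$. It acts by $(g*w)_t=\sum_jg_jw_{t-j}$.

**Lemma 1.** *For every online method and every fixed filter $g$,*
$$\mathbb E\big(z_t-(g*w)_t\big)^2=(z-g*z)_t^2+\nu\sum_{j\ge1}g_j^2\,\mathbb E\,d_{t-j}^2 .$$

*Proof.* The $\xi_t$ are martingale differences with $\mathbb E\xi_t^2=\nu\,\mathbb Ed_t^2$. They are orthogonal to each other and to constants, and $z$ is deterministic. ∎

### 2.2 ARX Model

The repair $\mathrm{ARX}_\phi$ is the online method
$$u_t=\sum_{j\ge1}\phi_j\,y_{t-j},\qquad y_t=b_tz_t+(1-b_t)u_t .$$
For $\phi\in\mathbb R^p$, this is the ARX repair of [1] with threshold zero and a clean past. The fixed points of IMR with threshold zero satisfy the same recursion for $t>p$.

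We allow a larger class. A parameter has *order $p$* if its series is a ratio of real polynomials of degree at most $p$, with $\phi(0)=0$. This also includes models with moving-average terms.

### 2.3 Exact Error of ARX

For a parameter $\phi$, define the formal power series and coefficients
$$g=\frac{\rho\phi}{1-(1-\rho)\phi},\qquad F=1-g=\frac{1-\phi}{1-(1-\rho)\phi},\qquad q_j=\nu g_j^2. \tag{3}$$
Let $C(t)=\sum_{s\le t}\mathbb Ed_s^2$ be the cumulative loss of $\mathrm{ARX}_\phi$, and let $R(t)=\sum_{s\le t}(F*z)_s^2$.

**Proposition 2.** *The repair $\mathrm{ARX}_\phi$ satisfies $u=g*w$, and*
$$C(t)=R(t)+\sum_{j\ge1}q_j\,C(t-j). \tag{4}$$

*Proof.* By (2), $y=(1-\rho)u+\rho w$. Substituting into $u=\phi*y$ gives $u=g*w$. Now sum Lemma 1 over time. ∎

**Example 2 (Example 1 continued).** Let $z_t=t/n$, $\phi=(2,-1)$ and $\rho=0.2$. Then $g_1=0.4$, $g_2=0.44$ and $\nu=4$. Hence
$$\mathbb Ed_t^2\ge0.64\,\mathbb Ed_{t-1}^2+0.7744\,\mathbb Ed_{t-2}^2 .$$
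Since $d_1=1/n$, we get $\mathbb Ed_t^2\gtrsim1.25^t/n^2$.

For any filter $g$, define its *noise gain* and, when the gain is below 1, its *risk*:
$$\kappa(g)=\nu\sum_jg_j^2,\qquad \mathcal R(g)=\frac{\|z-g*z\|_2^2}{1-\kappa(g)} .$$

Suppose that the stream continues cleanly after point $n$ and the repair keeps running. Overcorrection after the errors end is then counted too. The best possible total error can be found exactly. We do not need this later, but it explains the quantities used in Section 4.

**Proposition 3.** *Let $z\ne0$. On the infinite stream, the expected total squared error of $\mathrm{ARX}_\phi$ is $(1-\rho)\mathcal R(g)$ if $\kappa(g)<1$, and infinite otherwise. Its infimum over all $p$ and $\phi\in\mathbb R^p$ is $\rho\lambda$, where $\lambda>0$ is the unique solution of*
$$\int\log\Big(1+\frac{\mu}{\lambda}\Big)=\log\frac1{1-\rho}. \tag{5}$$

*Proof.* The first claim follows from (4) by monotone convergence, since $R(\infty)>0$ and $C(t)\le R(t)+\kappa(g)C(t)$.

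If $\kappa(g)<1$, put $\lambda'=\nu\mathcal R(g)$. Rearranging the definition of $\mathcal R$ gives
$$\int|F|^2(\mu+\lambda')=\lambda'e^\beta. \tag{6}$$
Since $F$ is a square-summable power series with $F(0)=1$, we have $\int\log|F|\ge0$. Jensen's inequality now gives $\int\log(1+\mu/\lambda')\le\beta$. The left side of (5) decreases from $\infty$ to $0$, so $\lambda'\ge\lambda$. The total error is $\rho\lambda'$.

Conversely, by (5) and the Fejér–Riesz theorem, $\mu+\lambda=\lambda e^\beta|a|^2$ for a real polynomial $a$ with $a(0)=1$ and no zeros in the closed unit disc. Then $F=1/a$ satisfies (6) with $\lambda'=\lambda$. This implies $\kappa(1-F)<1$ and $\nu\mathcal R(1-F)=\lambda$.

Also $(1-\rho)|F|\le\sqrt{1-\rho}$ on the disc. Thus $\phi=(1-F)/(1-(1-\rho)F)$ is analytic on the closed disc and solves (3), and $1-(1-\rho)\phi$ has no zeros there. The errors of its Taylor polynomials therefore converge to $\rho\lambda$. ∎

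## 3. Repair Algorithm

We now learn a filter from the algorithm's own pseudo-labels. Rescale so that $B=1$. If $m<L$, the algorithm uses $u_t=0$, which already meets the bound of Theorem 4. In the rest of Sections 3 and 4 we assume $m\ge L$.

### 3.1 Multiscale Filter Repairing

Split the lags $1,2,\dots$ into consecutive blocks $I_0,I_1,\dots$ of lengths $\ell_i=2^i\lceil L/\rho\rceil$. Keep the $O(L)$ blocks that meet $[1,n]$. Their total length is less than $3n$.

Write $\operatorname{cas}=\cos+\sin$. For each block, the Hartley matrix with entries $\ell_i^{-1/2}\operatorname{cas}(2\pi jk/\ell_i)$, for $j\in I_i$ and $0\le k<\ell_i$, is orthogonal. A *feature* is a pair $f=(i,k)$.

The algorithm keeps a weight $\alpha_{f,\eta}$ for each feature and each signed learning rate in
$$H=\{\pm2^{-j}/100:\ 0\le j\le\log_2n\}.$$
It performs three steps at each point.

**(S1) Feature generation** computes
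$$s_{t,(i,k)}=\frac1{\ell_i}\sum_{j\in I_i}\operatorname{cas}(2\pi jk/\ell_i)\,w_{t-j}$$
and clips it to $[-21,21]$, giving $\bar s_{t,(i,k)}$.

**(S2) Correction** computes $u'_t=\sum_{f,\eta}\eta\,\alpha_{f,\eta}\,\bar s_{t,f}$ and clips it to $[-1,1]$, giving $u_t$.

**(S3) Weight update** multiplies each $\alpha_{f,\eta}$ by $1+\eta\,b_td_t\,\bar s_{t,f}$.

> **Algorithm 1: MFR**
>
> **Input:** observations $x$, labels, $n$ and $\rho$. **Output:** the repaired series.
>
> 1. Set every weight to $n^{-2}$.
> 2. For $t=1,\dots,n$:
>    - compute $u_t$ by (S1) and (S2);
>    - if $t$ is labeled, output the label, set $w_t=u_t+d_t/\rho$, and apply (S3);
>    - otherwise, output $x_t+u_t$ and set $w_t=u_t$.

With fast Fourier transforms, each point takes $O(n\log n)$ arithmetic operations.

**Theorem 4.** *Let each point be labeled independently with probability $\rho\le1/2$. For every $z\in[-B,B]^n$, every $p\ge1$ and every fixed parameter $\phi$ of order $p$,*
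$$\mathrm{RMS}(\mathrm{MFR})\le\mathrm{RMS}(\mathrm{ARX}_\phi)+O\Big(B\sqrt{\frac pm}\,\log^6n\Big).$$

The parameter $\phi$ may depend on all of $z$. The rest of this section shows that MFR competes with a class of well-behaved filters. Section 4 shows that this class is large enough.

### 3.2 Weight Update

The update is of the Prod type [3], and the following bound adapts its usual analysis.

**Lemma 5.** *Let $\theta$ be any real vector, $r_t=\sum_f\theta_f\bar s_{t,f}$, and $0<\eta\in H$. For every set of labels,*
$$\frac12\sum_tb_t\big[d_t^2-(z_t-r_t)^2\big]\le3+\sum_f\frac{|\theta_f|}{\eta}\log\frac{n^2|\theta_f|}\eta+\eta\sum_tb_td_t^2\sum_f|\theta_f|\bar s_{t,f}^2 .$$

*Proof.* Since $|z_t|\le1$, clipping gives $d_t(u'_t-u_t)\le0$. Therefore
$$d_t^2-(z_t-r_t)^2\le2d_t(r_t-u_t)\le2d_t(r_t-u'_t).$$

Put $\gamma_{t,f}=b_td_t\bar s_{t,f}$. Then $|\gamma_{t,f}|\le42$, so all weights stay positive. The total weight changes at time $t$ by exactly $b_td_tu'_t$, and it starts at no more than 3. Hence $\sum_tb_td_tu'_t$ is at least the final total weight minus 3.

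For $\theta_f\ne0$, let $\alpha_f$ be the final weight of feature $f$ at rate $\eta\operatorname{sign}\theta_f$, and let $a_f=|\theta_f|/\eta$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
$$\theta_f\sum_t\gamma_{t,f}-\eta|\theta_f|\sum_t\gamma_{t,f}^2\le a_f\log(n^2\alpha_f)\le\alpha_f+a_f\log(n^2a_f).$$
Sum over $f$ and subtract the lower bound on $\sum_tb_td_tu'_t$. ∎

### 3.3 Competing with Regular Filters

Fix a sufficiently large absolute constant $K_0$. A filter $g$ is *$p$-regular* if it is absolutely continuous as a function of $\omega$, and
$$\|g\|_\infty\le3,\qquad\|g\|_1\le K_0\rho L,\qquad\|g'\|_1\le K_0pL^3,\qquad1-\kappa(g)\ge\frac1{8L}. \tag{7}$$
The second condition offsets the noise of the pseudo-labels, whose variance is of order $1/\rho$. The third limits the total weight of the filter. The fourth limits the amplification of learning errors.

**Proposition 6.** *Let $A=\sum_{t\le n}\mathbb Ed_t^2$ be the loss of MFR. For every $p$-regular filter $g$,*
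$$\sqrt A\le\sqrt{\mathcal R(g)}+O\big(L^6\sqrt{p/\rho}\big).$$

*Proof.* We apply Lemma 5 with $\theta_{(i,k)}=\sum_{j\in I_i}g_j\operatorname{cas}(2\pi jk/\ell_i)$. By orthogonality, $\sum_f\theta_fs_{t,f}=(g*w)_t$ for $t\le n$.

*Coefficients.* Fix a block $I=I_i$ of length $\ell$, and put $\omega_k=2\pi k/\ell$. Then $|\theta_{(i,k)}|$ is at most $\sqrt2$ times the modulus of
$$\sum_{j\in I}g_je^{\mathrm ij\omega_k}=\int g(\omega)\sum_{j\in I}e^{\mathrm ij(\omega_k-\omega)}=\int g'(\omega)\sum_{j\in I}\frac{e^{\mathrm ij(\omega_k-\omega)}}{\mathrm ij}.$$
Let $\Delta(\omega)=\min\{\ell,1/|\sin(\omega/2)|\}$. The first kernel is bounded by $\Delta(\omega_k-\omega)$. For $i\ge1$ we have $\min I\ge\ell/2$, so summation by parts bounds the second by $2\Delta(\omega_k-\omega)/\ell$. Moreover, $\int\Delta\lesssim L$ and $\sum_k\Delta(\omega_k-\omega)\lesssim\ell L$. Now (7) gives
$$\max_k|\theta_{(i,k)}|\lesssim L,\qquad\sum_k|\theta_{(i,k)}|\lesssim\min\{\rho\ell_iL^2,\ pL^4\}. \tag{8}$$
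For $i=0$, the second bound in the minimum follows from the first. In particular, $\sum_f|\theta_f|\lesssim pL^5$.

*Features.* Split $s=s^z+s^\xi$ according to (2). Orthogonality gives $\sum_k(s^z_{t,(i,k)})^2\le1$.

The quantity $\ell_is^\xi_{t,(i,k)}$ is a sum of martingale differences bounded by $3/\rho$, with total conditional variance at most $4\ell_i/\rho$. Freedman's inequality [4] gives
$$\Pr\big[|s^\xi_{t,(i,k)}|>y\big]\le2\exp\Big(-\frac{\rho\ell_iy^2}{8+2y}\Big).$$
For $y=20\sqrt{L/(\rho\ell_i)}\le20$, this is at most $2n^{-8}$. So with probability at least $1-6n^{-6}$, no noise term exceeds its value of $y$. On this event no feature is clipped, $r_t=(g*w)_t$, and (8) gives
$$\sum_f|\theta_f|\bar s_{t,f}^2\lesssim\sum_i\Big(L+\rho\ell_iL^2\cdot\frac L{\rho\ell_i}\Big)\lesssim L^4 .$$
Off this event, both $\sum_t(z_t-r_t)^2$ and $\sum_{t,f}d_t^2|\theta_f|\bar s_{t,f}^2$ are $O(n^3L^2)$, because $\sum_f|\theta_f|\lesssim nL$. Their contribution in expectation is $O(1)$.

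*Feedback.* Take expectations in Lemma 5. Each $b_t$ is independent of the quantity it multiplies, so it may be replaced by $\rho$. By Lemma 1,
$$A\le\|z-g*z\|_2^2+\kappa(g)A+O\Big(\frac{pL^6}{\rho\eta}+\eta L^4A\Big).$$
The margin in (7) turns this into
$$A\le\mathcal R(g)+O\Big(\frac{pL^7}{\rho\eta}+\eta L^5A\Big).$$
We may assume $A>0$. Choose the largest $\eta\in H$ not exceeding $L\sqrt{p/(\rho A)}$. It is positive because $A\le4n$. Then
$$A\le\mathcal R(g)+O\big(L^6\sqrt{pA/\rho}+pL^7/\rho\big).$$
Solving for $\sqrt A$ finishes the proof. ∎

## 4. Accuracy Analysis

The filter of an ARX repair need not be regular. Its risk may even be undefined while its error on the $n$ given points is small. We show that it can always be replaced.

**Proposition 7.** *Let $z\in[-1,1]^n$, let $\phi$ have order $p$, and let $C=C(n)$ be the loss of $\mathrm{ARX}_\phi$. There is a $p$-regular filter $\tilde g$ with*
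$$\sqrt{\mathcal R(\tilde g)}\le\sqrt C+O\big(L^2\sqrt{p/\rho}\big).$$

The proof has three steps. (1) We express the success of ARX through a quadratic form on windows of $z$. (2) We convert a truncated logarithm of this form into a function of frequency with small total variation. (3) We build a filter with this function as its attenuation.

We use the functions
$$h(y)=e^{-y}-1+y,\qquad\chi(y)=\min\{L,\max\{0,-\log y\}\},$$
with $\chi(0)=L$. The function $h$ is convex, and its minimum is $h(0)=0$. Hence $h\circ\chi$ is nonincreasing, takes values in $[0,L]$, and satisfies
$$h(\chi(y))\le h(-\log y)=y-1-\log y. \tag{9}$$

### 4.1 From ARX to a Window Matrix

For a window length $W$, write $z_{[k]}=(z_{k+1},\dots,z_{k+W})^\top$.

**Lemma 8.** *Suppose that $C\le n$ and $1\le W\le n$. There are an integer $T\in[n-2WL,\,n]$, a number $\kappa\in[0,1]$ and a real positive semidefinite $W\times W$ matrix $Q$ such that:*

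*(a) $\frac1W\sum_{k\le T-W}z_{[k]}^\top Qz_{[k]}\le(1-\rho)(1-\kappa)C+W$;*

*(b) for every $j$, the block of $Q$ with rows $\le j$ and columns $>j$ has rank at most $2p$;*

*(c) $\operatorname{tr}h(\chi(Q))\le W\big(\beta-\rho(1-\kappa)\big)+pL$.*

*Proof.* We first find $T$ and a damping factor $\gamma\in(0,1]$ such that
$$\kappa:=\sum_{1\le j<W}q_j\Big(1-\frac jW\Big)\gamma^{2j}\le1,\qquad\gamma^{-2W}R(T)\le(1-\kappa)C+W. \tag{10}$$

**Case 1: the sum is at most 1 for $\gamma=1$.** Take $\gamma=1$, and let $T$ minimize $\log(1+C(t))-t/W$ over the integers $t\le n$. Comparison with $t=n$ gives $n-T\le W\log(n+1)\le2WL$. Comparison with $t=T-j$ gives
$$C(T-j)\ge e^{-j/W}(1+C(T))-1\ge(1-j/W)C(T)-1 .$$
Since $\sum_{j<W}q_j\le W\kappa\le W$, Equation (4) yields $R(T)\le(1-\kappa)C(T)+W$.

**Case 2: the sum exceeds 1 for $\gamma=1$.** Choose $\gamma<1$ so that $\kappa=1$, and put $\Gamma=\gamma^{-2}e^{1/W}$. Then $\sum_{j<W}q_j\Gamma^{-j}\ge1$. Take $T=n-W-\lceil WL\rceil$. For all $k\ge0$,
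$$C(T+k)\ge\Gamma^{k-W}C(T).$$
This holds for $k\le W$ by monotonicity, and for larger $k$ by induction from (4). Therefore
$$n\ge C\ge\Gamma^{\lceil WL\rceil}C(T)\ge n\gamma^{-2W}R(T),$$
which proves (10).

We now construct $Q$. Let $\mathbf F=(F_{i-j})$ be the lower triangular $W\times W$ Toeplitz matrix of $F$. Its diagonal entries are 1. Let $\mathcal H$ be the span of the vectors $(F_{i+l})_{i=1}^W$ for $l\ge0$.

By (3), $F$ is a ratio of polynomials of degree at most $p$. Its coefficients beyond index $p$ therefore obey a linear recurrence of order $p$, and $\dim\mathcal H\le p$. Separating a window from its past gives
$$(F*z)_{[k]}-\mathbf Fz_{[k]}\in\mathcal H .$$
Let $D=\operatorname{diag}(\gamma^{j-W})_{j=1}^W$, and let $\Pi$ be the orthogonal projection onto $(D\mathcal H)^\perp$. Define
$$Q=(1-\rho)\,\mathbf F^\top D\,\Pi\,D\,\mathbf F .$$

(a) We have $\|\Pi D\mathbf Fz_{[k]}\|=\|\Pi D(F*z)_{[k]}\|\le\gamma^{-W}\|(F*z)_{[k]}\|$. Each index lies in $W$ windows, so (10) gives the claim.

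(b) Each lower off-diagonal block of $\mathbf F$ has columns that are truncations of vectors in $\mathcal H$, so its rank is at most $p$. Since $D\mathbf F$ is lower triangular, the same bound holds for the off-diagonal blocks of $(D\mathbf F)^\top(D\mathbf F)$. Inserting $\Pi$ changes the matrix by rank at most $p$.

(c) Let $G=D\mathbf FD^{-1}=(\gamma^{i-j}F_{i-j})$ and $Q_0=(1-\rho)G^\top G$. Then
$$\log\det Q_0=-W\beta,\qquad\operatorname{tr}Q_0=W(1-\rho+\rho\kappa).$$
The matrix $D^{-1}QD^{-1}=(1-\rho)G^\top\Pi G$ differs from $Q_0$ by rank at most $p$, and $D\succeq I$. With eigenvalues in decreasing order, it follows that
$$\lambda_j(Q)\ge\lambda_j(D^{-1}QD^{-1})\ge\lambda_{j+p}(Q_0)\qquad(j\le W-p).$$
The monotonicity of $h\circ\chi$ and (9) now give
$$\operatorname{tr}h(\chi(Q))\le pL+\operatorname{tr}Q_0-W-\log\det Q_0 ,$$
which is (c). ∎

### 4.2 From the Matrix to a Profile

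Applying $\chi$ need not preserve the rank bound in (b). It does preserve a bound in the trace norm $\|\cdot\|_*$.

**Lemma 9.** *Let $Q,Q'$ be real positive semidefinite matrices of size at most $n$, with $\operatorname{rank}(Q-Q')\le r$ and $r\ge1$. Then $\|\chi(Q)-\chi(Q')\|_*\lesssim rL^2$.*

*Proof.* For $y\ge0$, put $a_s(y)=(s-y)/(s+y)\in[-1,1]$. Then
$$\chi(y)=\int_{1/n}^1\frac{1+\operatorname{sign}a_s(y)}2\,\frac{ds}s .$$
With $\varepsilon=n^{-2}$, approximate the sign by
$$S(a)=\frac2\pi\operatorname{Re}\int_\varepsilon^{1/\varepsilon}\frac{d\tau}{a+\mathrm i\tau}.$$
For $0<|a|\le1$, the error is at most $\min\{1,\varepsilon/|a|\}+\varepsilon\le2/(n\sqrt{|a|})$.

Since $a_s(y)=\tanh(\frac12\log(s/y))$, we have $\int_{1/n}^1|a_s(y)|^{-1/2}\,ds/s\lesssim L$ uniformly in $y$. The approximation thus changes $\chi$ by $O(L/n)$, and changes each matrix by $O(L)$ in trace norm.

Now $a_s(Q)=2s(sI+Q)^{-1}-I$, and inversion preserves the rank of a difference. Hence
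$$(a_s(Q)+\mathrm i\tau I)^{-1}-(a_s(Q')+\mathrm i\tau I)^{-1}$$
has rank at most $r$ and operator norm at most $2/\tau$. Its trace norm is at most $2r/\tau$. Integrating over $\tau$ and $s$ gives $O(rL^2)$. ∎

A *profile* is an even Lipschitz function $v$ on the circle with
$$0\le v\le L,\qquad\|v'\|_\infty\le2nL,\qquad\|v'\|_1\lesssim pL^2. \tag{11}$$
Its *residual* and *slack* are
$$P(v)=\int e^{-v}\mu,\qquad\sigma(v)=\beta-\int h(v).$$
The filter built from a profile with positive slack will have risk at most $P(v)/(\nu\sigma(v))$.

**Lemma 10.** *Under the assumptions of Lemma 8, put $\delta=pL/W$. There is a profile $v$ with*
$$\sigma(v)\ge-\delta,\qquad P(v)\le\nu C\,(\sigma(v)+\delta)+4WL .$$

*Proof.* Let $M=\chi(Q)$ and $e_\omega=W^{-1/2}(e^{\mathrm ij\omega})_{j=1}^W$. Define $v(\omega)=e_\omega^*Me_\omega$. This is an even trigonometric polynomial with values in $[0,L]$.

*Slack.* For any convex $\psi$, Jensen's inequality in an eigenbasis of $M$ gives $\psi(v(\omega))\le e_\omega^*\psi(M)e_\omega$. This is the argument behind Berezin's inequality [5]. With $\psi=h$, it gives $\int h(v)\le\operatorname{tr}h(M)/W$. By Lemma 8(c),
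$$\sigma(v)+\delta\ge\rho(1-\kappa)\ge0. \tag{12}$$

*Residual.* With $\psi(y)=e^{-y}$, we obtain
$$P(v)\le\int(e_\omega^*e^{-M}e_\omega)\,\mu=\frac1W\sum_{k\in\mathbb Z}z_{[k]}^\top e^{-M}z_{[k]} .$$
For $k\le T-W$, use $e^{-M}\preceq Q+I/n$ and Lemma 8(a). The other windows involve only indices above $T-W$, and for them we use $e^{-M}\preceq I$. Thus
$$P(v)\le(1-\rho)(1-\kappa)C+W+1+(n-T+W).$$
Together with (12), this gives the stated bound.

*Variation.* Let $X=\operatorname{diag}(1,\dots,W)$. Then $v'=\mathrm i\,e_\omega^*(MX-XM)e_\omega$, so $\|v'\|_\infty\le2WL$. For unit vectors $a$ and $b$, Cauchy–Schwarz gives $\int|e_\omega^*a|\,|b^*e_\omega|\le1/W$. A singular value decomposition therefore yields
$$\|v'\|_1\le\|MX-XM\|_*/W .$$
Let $J_j$ be the diagonal matrix that negates the first $j$ coordinates. Then $X=\frac12\sum_{j=0}^{W-1}(I+J_j)$. By Lemma 8(b), $Q-J_jQJ_j$ has rank at most $4p$. Lemma 9 gives
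$$\|MJ_j-J_jM\|_*=\|\chi(Q)-\chi(J_jQJ_j)\|_*\lesssim pL^2 .$$
Summing over $j$ proves (11). ∎

### 4.3 From the Profile to a Regular Filter

*Proof of Proposition 7.* Take
$$W=\big\lceil\sqrt{pC/\rho}+20pL^2/\rho\big\rceil .$$
If $z=0$, $C>n$ or $W>n$, then $\tilde g=0$ works, because $\mathcal R(0)=\|z\|_2^2\le C+W$. Otherwise take $v$ from Lemma 10. Note that $\delta\le\beta/(20L)$.

**Step 1: creating slack.** If $\sigma(v)\ge\beta/(4L)$, let $v_1=v$. Otherwise let $v_1=(1-1/L)v$. In the latter case, convexity of $h$ gives
$$\sigma(v_1)\ge\beta/L+(1-1/L)\sigma(v)\ge\beta/L-\delta .$$
Also $v-v_1\le1$, so
$$P(v_1)\le eP(v)\le0.3e\,\nu C\beta/L+11WL .$$
Since $0.3e<1$, in both cases
$$\sigma(v_1)\ge\frac\beta{4L},\qquad P(v_1)\le\nu C(\sigma(v_1)+\delta)+11WL .$$
Put $\lambda=P(v_1)/\sigma(v_1)>0$. By the choice of $W$,
$$\frac\lambda\nu\le C+\frac{4pL^2C}{\rho W}+88WL^2\le\Big(\sqrt C+O\big(L^2\sqrt{p/\rho}\big)\Big)^2. \tag{13}$$

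**Step 2: reducing the mean.** Among the profiles $\max\{v_1-a,0\}$ with $a\ge0$, let $v_2$ minimize $P-\lambda\sigma$. A minimizer exists because the objective is continuous in $a$ and constant for $a\ge L$. Then
$$\sigma(v_2)\ge\sigma(v_1),\qquad P(v_2)\le\lambda\sigma(v_2).$$
At the minimizer, the right derivative in $a$ is nonnegative:
$$\int_{v_2>0}\big[e^{-v_2}\mu-\lambda(1-e^{-v_2})\big]\ge0 .$$
Writing $\bar v=\int v_2$, we obtain
$$\int(1-e^{-v_2})\le\frac{P(v_2)}\lambda\le\sigma(v_2)=\beta-\bar v+\int(1-e^{-v_2}).$$
Hence $\bar v\le\beta$.

**Step 3: building the filter.** For a function $\psi$, let $\psi_+$ be the part of its Fourier series with indices $j\ge1$. Put
$$f=(v_2)_+,\qquad\tilde g=1-e^{-f}.$$
Since $v_2$ is even and Lipschitz, $f$ is absolutely continuous and has real, absolutely summable coefficients. Thus $\tilde g$ is an absolutely continuous filter. As $2\operatorname{Re}f=v_2-\bar v$, we have $|1-\tilde g|^2=e^{\bar v-v_2}\le2$. In particular,
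$$\|z-\tilde g*z\|_2^2=e^{\bar v}P(v_2).$$
Next,
$$\int e^{-v_2}=1+\beta-\bar v-\sigma(v_2)\le e^{\beta-\bar v}-\sigma(v_2).$$
Since $\|1-\tilde g\|_2^2=1+\|\tilde g\|_2^2$, it follows that
$$1-\kappa(\tilde g)=\nu\Big(e^\beta-e^{\bar v}\int e^{-v_2}\Big)\ge\nu e^{\bar v}\sigma(v_2)\ge\frac1{8L}.$$
So $\mathcal R(\tilde g)\le\lambda/\nu$, and (13) gives the required accuracy.

It remains to check the three norms in (7). From $\operatorname{Re}f\ge-\beta/2$ we get
$$|\tilde g|\le3,\qquad|\tilde g|\le\sqrt2\,|f|,\qquad|\tilde g'|\le\sqrt2\,|f'| .$$
The theorem of M. Riesz [6] states that $\|\psi_+\|_r\lesssim\max\{r,(r-1)^{-1}\}\|\psi\|_r$ for $1<r<\infty$. Take $r=1+1/L$. If $\|\psi\|_1\le a$ and $\|\psi\|_\infty\le n^3a$, then $\|\psi\|_r\le e^3a$, and so $\|\psi_+\|_1\lesssim La$.

Apply this to $v_2$ with $a=2\rho\ge2/n$, and to $v_2'$ with $a$ a constant multiple of $pL^2$. We get $\|f\|_1\lesssim\rho L$ and $\|f'\|_1\lesssim pL^3$. ∎

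*Proof of Theorem 4.* Propositions 6 and 7 give $\sqrt A\le\sqrt{C}+O(L^6\sqrt{p/\rho})$. Multiply by $\sqrt{(1-\rho)/n}$, apply (1), and restore the scale $B$. ∎

MFR can also incorporate any other online method, including a nonlinear or thresholded one. Append that method's correction, clipped to $[-1,1]$, as one more feature. Theorem 4 is unaffected. If the method has loss $A'$, Lemma 5 with a unit vector $\theta$ gives $A\le A'+O(L/(\rho\eta)+\eta A)$. Optimizing $\eta$ shows that the RMS error of MFR then exceeds that method's by $O(B\sqrt{L/m})$.

## 5. Lower Bound

We show that the dependence on $B$, $p$ and $m$ in Theorem 4 is necessary.

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Let $\rho\le1/2$ and $257\le p\le cm$. For every repair algorithm $\mathcal A$ using the random labels, possibly offline and randomized, there are $z\in[-B,B]^n$ and $\phi\in\mathbb R^p$ with*
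$$\mathrm{RMS}(\mathcal A)\ge\mathrm{RMS}(\mathrm{ARX}_\phi)+cB\sqrt{p/m}.$$

We take $x=0$ and draw $(z,\phi)$ at random, independently of the labels. Let $E_{\mathcal A}$ and $E_\phi$ be the total squared errors of the two repairs, averaged over all randomness. By Minkowski's inequality and scaling, it suffices to prove
$$\sqrt{E_{\mathcal A}}-\sqrt{E_\phi}\gtrsim\sqrt{p/\rho} \tag{14}$$
with $z$ bounded by an absolute constant. By (4), whenever $\kappa(g)<1$,
$$C(n)\le\frac{\|F*z\|_2^2}{1-\kappa(g)}. \tag{15}$$
We treat separately the rates below and above a small absolute constant $\rho_0$.

### 5.1 Low Labeling Rates

*Intuition.* The error is a noisy sum of sinusoids. An ARX model that knows the frequencies can track them with a constant number of labels per frequency. These labels are too few to discover the frequencies.

*Proof of (14) for $\rho\le\rho_0$.* Let $K$ be a large constant integer, and put
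$$M=\lfloor(p-1)/2\rfloor,\qquad k=\lfloor M/10\rfloor,\qquad N=K\lceil1/\rho\rceil,\qquad T=MN .$$
For small $c$ we have $T\le n$. For $i=1,\dots,k$, independently choose a uniform sign $\epsilon_i$ and a uniform frequency $f_i\in\{(4iN+j)/T:0\le j<N\}$.

The vectors $c_f(t)=\sqrt2\cos(2\pi ft)$, for $1\le t\le T$, are orthogonal for these frequencies and have squared norm $T$. On $[1,T]$, let
$$Y=k^{-1/2}\sum_i\epsilon_ic_{f_i},\qquad Z=Y+0.1\,G,$$
where $G$ has independent standard normal entries. Set $Z=0$ elsewhere, and let $z$ be $Z$ clipped to $[-400,400]$. Since $\mathbb EZ_t^4\le13$,
$$\mathbb E\|Z-z\|_2^2\le10^{-4}T. \tag{16}$$

*Error of ARX.* We use a result of Candès and Fernandez-Granda [7, Proposition 2.1]. Suppose that $M\ge128$, and that given points of $\mathbb R/\mathbb Z$ are pairwise at least $2/M$ apart. Then any values of modulus 1 at these points are interpolated by a trigonometric polynomial of degree at most $M$ and modulus at most 1.

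The points $\pm f_i$ have this separation. Multiplying a suitable interpolant by $\zeta^{M+1}$ gives a polynomial $\phi$ of degree at most $p$ with
$$\phi(0)=0,\qquad|\phi|\le1,\qquad\phi(e^{\pm2\pi\mathrm if_i})=1 .$$
Taking real parts of the coefficients preserves these properties. We choose $\phi$ as a function of the frequencies alone.

By (3), $g=\psi\circ\phi$, where $\psi(\zeta)=\rho\zeta/(1-(1-\rho)\zeta)$. Littlewood's subordination theorem [8] says that composing with an analytic self-map of the disc that fixes 0 does not increase $\|\cdot\|_2$. So $\|g\|_2^2\le\rho/(2-\rho)$, and $\kappa(g)\le1/2$.

Since $|\psi|\le1$ on the disc, $|F|\le2$. Bernstein's inequality $\|\phi'\|_\infty\le p$ also gives $|F(\omega)|\le p\,|\omega\mp2\pi f_i|/\rho$. Consequently,
$$\|F*c_{f_i}\|_2^2\lesssim\int_{-\pi}^{\pi}\min\Big\{1,\frac{p^2\omega^2}{\rho^2}\Big\}\frac{d\omega}{\omega^2}\lesssim\frac p\rho\lesssim\frac TK .$$
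Averaging over the signs and the noise gives $\mathbb E\|F*Z\|_2^2\le O(T/K)+0.04T$. Fix $K$ so that this is at most $0.05T$. Then (15) and (16) give $\sqrt{E_\phi}\le0.35\sqrt T$.

*Error of $\mathcal A$.* Let $S$ be the set of labeled points in $[1,T]$. Give the algorithm the unclipped values of $Z$ on $S$, and let $\bar Y$ be the posterior mean of $Y$. Outside $S$, it is also the posterior mean of $Z$. Every estimate of $Z$ therefore has expected squared error at least
$$(1-\rho)T-\mathbb E\|\bar Y\|_2^2 .$$
By orthogonality,
$$\|\bar Y\|_2^2\le\frac Tk\sum_i\sum_f\Pr[f_i=f\mid\text{data}]^2 .$$

Fix $i$ and $S$, and reveal all the other sinusoids. This can only increase the expected inner sum. The likelihood ratio of frequency $f$ against pure noise is
$$\Lambda_f=e^{-s_f/2}\cosh(\sqrt{s_f}\,G_f),\qquad s_f=\frac{100}k\sum_{t\in S}c_f(t)^2\le s:=\frac{200|S|}k ,$$
where $G_f$ is standard normal under the pure-noise law. Write $\mathbb E_0$ for expectation under that law. The average $\bar\Lambda$ of the $N$ ratios is at least $e^{-s/2}$, and $\mathbb E_0\Lambda_f^2=\cosh s_f\le e^s$. The expected inner sum is thus at most
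$$\sum_f\mathbb E_0\frac{\Lambda_f^2}{N^2\bar\Lambda}\le\frac{e^{3s/2}}N .$$
Since $|S|$ is binomial and $\rho T/k\lesssim K$,
$$\mathbb Ee^{3s/2}\le\exp\big(\rho T(e^{300/k}-1)\big)=O(1).$$
Hence $\mathbb E\|\bar Y\|_2^2\lesssim\rho T$. For small $\rho_0$, every estimate of $Z$ has expected squared error at least $0.81T$. By (16), $\sqrt{E_{\mathcal A}}\ge0.89\sqrt T$, which proves (14). ∎

### 5.2 Constant Labeling Rates

*Intuition.* Independent signs cannot be predicted. A parameter tuned on the truth can nevertheless exploit their chance correlations.

*Proof of (14) for $\rho_0<\rho\le1/2$.* Let $z$ consist of $T=\lfloor p/2\rfloor$ independent uniform signs followed by zeros. Then $E_{\mathcal A}\ge(1-\rho)T$.

The trigonometric polynomial $a=\mu/T-1$ has mean zero and degree below $T$. We have $\mathbb E\int a^2=(T-1)/T$, and $\mathbb E\int a^4\lesssim1$ by Khintchine's inequality. Hölder's inequality gives $\mathbb E\int|a|\ge c_1$ for an absolute $c_1>0$.

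Let $\psi$ be the de la Vallée Poussin mean of $\operatorname{sign}a$ [6]. It is real and even, has degree below $2T$, and satisfies $|\psi|\le3$. Its Fourier coefficients agree with those of $\operatorname{sign}a$ up to index $T$.

For $0<\varepsilon\le1/4$, take $\phi=\varepsilon\psi_+\in\mathbb R^p$. Then $|\operatorname{Re}\phi|\le1/2$ on the closed disc, $\|\phi\|_4\lesssim\varepsilon$ by the Riesz theorem, and
$$\int2\operatorname{Re}\phi\cdot\mu=\varepsilon T\int|a| .$$
The denominator in (3) has modulus at least $1/2$ on the disc. Hence $|g|\le2\rho|\phi|$ and $|g-\rho\phi|\le|\phi|^2$. It follows that $\kappa(g)\lesssim\varepsilon^2$ and
$$|F|^2\le1-2\rho\operatorname{Re}\phi+3|\phi|^2 .$$
Also $\mathbb E\int|\phi|^2\mu\lesssim\varepsilon^2T$ by Cauchy–Schwarz. Now (15) gives
$$E_\phi\le(1-\rho)T\big(1-c_1\rho_0\varepsilon+O(\varepsilon^2)\big).$$
For a small constant $\varepsilon$, we get $\sqrt{E_{\mathcal A}}-\sqrt{E_\phi}\gtrsim\sqrt T\gtrsim\sqrt{p/\rho}$. This completes the proof of Theorem 11. ∎

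## 6. Related Work

The repair problem, the ARX repair and the RMS criterion come from [1]. That paper also leaves open whether IMR converges in general. We do not address that question, since MFR makes a single pass. Constraint-based repairing [9, 10] minimizes the distance to the dirty input, whereas our bounds concern the distance to the truth.

### 6.1 Prediction with Missing Data

The closest learning result is due to Anava, Hazan and Zeevi [2]. They compete with recursive autoregressive predictors under arbitrary missing patterns, by lifting a window of $d$ points to a space of dimension $2^d$. Chen et al. [11] survey such methods and compare several experimentally. We require random labels. In return, the memory is unbounded, the coefficients are unrestricted, and the bound depends on the labeling rate only through $m$. We know of no earlier polynomial-time method with such a guarantee.

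Ruwanpathirana, Tyagi and Wang [12] estimate linear dynamics from randomly missing observations, assuming that the model generates the data. Work on online prediction of linear systems, including marginally stable ones [13–15], observes every output. It does not face the feedback of a method's own errors into its inputs.

### 6.2 Filtering over Erasure Channels

Networked control replaces random packet loss by white noise of signal-dependent variance [16–18]. Proposition 2 is a finite-horizon form of this known principle for an individual sequence. Proposition 3 combines it with the classical Szegő–Kolmogorov prediction formula. The control results assume a known model, so learning does not arise there.

The pseudo-label (2) is the augmented inverse-probability estimate [19]. Kalman filters with intermittent observations [20] adapt their gain to the label pattern. Like two-sided interpolation, they lie outside our comparison class.

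### 6.3 Learning Filters

Small Fourier $\ell_1$ norm was used to learn filters in [21], and an atomic norm was used for low-order systems in [22]. Our updates follow unnormalized exponentiated gradient [23] and Prod [3]. The main new ingredient is Proposition 7, which makes these tools apply to every ARX parameter when labels are sparse.

## 7. Conclusion

We studied the accuracy of repairing bounded errors from independent random labels at rate at most $1/2$. (1) The expected squared error of an unthresholded ARX repair obeys an exact renewal equation. (2) An online polynomial-time algorithm comes within $O(B\sqrt{p/m}\,\log^6n)$ of the best such repair of each order $p$, in RMS error. (3) For $257\le p\le cm$, no algorithm improves this by more than the logarithmic factor.

The comparison is with parameters that do not depend on the label positions. It is therefore not a run-by-run comparison with offline IMR. We report no experiments, and the factor $\log^6n$ makes the bound uninformative at the data sizes used in [1]. Reducing this factor, and the $O(n\log n)$ cost per point, remains open.
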